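# The Memory Cost of Bounded Deletions in Streaming Triangle Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass $(1\pm\varepsilon)$-approximate triangle counting when at most $z$ edges are deleted. The surviving graph has at most $m$ edges, maximum degree at most $\Delta$, and at least $\tau$ triangles. A recent algorithm for this model uses $O((z+\Delta)(m+z)/(\varepsilon^2\tau)+z)$ words. We ask how far this can be improved.

Our main result is a lower bound of
$$\Omega\left(\min\left\{\frac{\Delta(m+z)}{\varepsilon^2\tau},\ \frac{m}{(\varepsilon^2\tau)^{2/3}}\right\}\right)$$
bits for arbitrary randomized algorithms. It holds on polynomially many vertices whenever $\varepsilon\le1/8$, $\Delta\ge2$ and $216\Delta^3/\varepsilon^2\le\tau\le\min\{\Delta m/216,\ \varepsilon^4m^{3/2}\}$.

In this range the bound is tight in all five parameters, up to the word size, if the deleted edges have maximum degree $O(\Delta)$ or if deletions carry insertion timestamps. Without either assumption it is tight for small and for large $z$, and a gap remains in between.

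We also prove that linear sketches for counting $\ell$-cycles need $\Omega(m/(\varepsilon^2\tau)^{2/\ell})$ bits, for fixed $\ell\ge3$, $\varepsilon\le1/8$ and $\varepsilon^{-2}\lesssim\tau\lesssim m$. This closes the gap in $\varepsilon$ that Kallaugher, Kapralov, and Price left for odd cycles.

## 1 Introduction

**Triangle counting.** In insertion-only streams, triangles can be counted with $O(\Delta m/(\varepsilon^2\tau))$ words [PTTW13]. This model is well understood. Jayaram and Kallaugher [JK21] matched the lower bounds of [BOV13, KP17] in a finer parametrization, and Sawettamalya and Yu [SY26] settled the dependence on $\varepsilon$.

**Deletions and linear sketches.** Linear sketches tolerate any number of deletions. For constant $\varepsilon$ and bounded degree, they count triangles with $\tilde O(m/\tau^{2/3})$ bits [KP17]. Kallaugher, Kapralov, and Price [KKP18] showed that no linear sketch does better. For small $\varepsilon$ their bound becomes $m/(\varepsilon\tau)^{2/3}$, whereas vertex sampling uses $m/(\varepsilon^2\tau)^{2/3}$ words.

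Lower bounds for sketches do not automatically apply to graph streams. The general reductions [LNW14, AHLW16, JLY26] use long streams whose intermediate states need not be simple graphs.

Short streams are in fact easier. For constant $\varepsilon$, Kallaugher and Price [KP20] count triangles with $O(\Delta^3(m+z)^2/\tau^2)$ words. They also achieve $O(\Delta^2\hat m/\tau)$ words when every intermediate graph has maximum degree $\Delta$ and at most $\hat m$ edges. Lower bounds in terms of the peak number of edges are known in a different model, with repeated and forgotten edges [CCG+26].

**Bounded deletions.** Streams with a limited amount of deletion were studied in [JW18] for frequency vectors and in [KKD25] for maximal matching. Our starting point is the paper *Streaming Geometric Problems with Bounded Deletions* [SGBD]. Its Theorem 3.1 extends the algorithm of [PTTW13] to $z$ deletions using $O((z+\Delta)(m+z)/(\varepsilon^2\tau)+z)$ words. That paper gives no lower bound for triangles. We ask at what rate the memory must grow with $z$, and how many deletions force the full cost of a linear sketch.

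**The model.** We follow [SGBD]. A stream $M$ of distinct edges on $[n]$ arrives. Then a set $D\subseteq M$ with $|D|\le z$ is revealed, and $G=([n],M\setminus D)$. The input is fixed before the algorithm's coins are tossed.

Write $\tau(H)$ for the number of triangles in an edge set $H$. The algorithm knows $m,\Delta,\tau,z,\varepsilon$. It is promised that $G$ has at most $m$ edges and maximum degree at most $\Delta$, and that $\tau(G)\ge\tau$. It must output $(1\pm\varepsilon)\tau(G)$ with probability at least $2/3$. A word has $O(\log n)$ bits. Deletions are *timestamped* if each comes with the position of its edge in $M$.

Our lower bound gives the algorithm free access to $D$ at query time. Our algorithms read each deletion once, at any time after the corresponding insertion, and need no deletion buffer. Both kinds of result therefore also hold for interleaved deletions.

### 1.1 Our Results

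**Lower bound.** Put
$$\Psi=\min\left\{\frac{\Delta(m+z)}{\varepsilon^2\tau},\ \frac{m}{(\varepsilon^2\tau)^{2/3}}\right\},\qquad z^\star=\frac{m(\varepsilon^2\tau)^{1/3}}{\Delta}.$$
Theorem 2.1 shows that $\Omega(\Psi)$ bits are necessary whenever
$$\varepsilon\le\tfrac18,\qquad \Delta\ge2,\qquad \frac{216\Delta^3}{\varepsilon^2}\le\tau\le\min\left\{\frac{\Delta m}{216},\ \varepsilon^4m^{3/2}\right\},\qquad n\ge500(m+z)^2. \tag{1}$$
Thus $z^\star$ deletions from a simple graph already force the cost of a linear sketch.

Two of the restrictions on $\tau$ are natural. Every graph satisfies $\tau\le\Delta m$. If $\tau=O(\Delta^3/\varepsilon^2)$, the insertion-only bound is achievable for every $z$ (Lemma 3.2). The restriction $\tau\le\varepsilon^4m^{3/2}$ comes from our proof.

**Matching algorithms.** Theorem 3.1 attains $O(\Psi)$ words in the range (1) if deletions are timestamped, or if $\tau(D)=O(\Delta(m+z))$. The latter holds whenever $D$ has maximum degree $O(\Delta)$. The hard instances satisfy both assumptions, so we obtain the three regimes in Table 1.

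| Deletions | Lower bound (bits) | Matched, in words |
|---|---|---|
| $z\le m$ | $\Delta m/(\varepsilon^2\tau)$ | under either assumption; with neither if $z\le\sqrt{\varepsilon m\tau/\Delta}$ |
| $m\le z\le z^\star$ | $\Delta z/(\varepsilon^2\tau)$ | under either assumption |
| $z\ge z^\star$ | $m/(\varepsilon^2\tau)^{2/3}$ | with neither assumption |

*Table 1: Triangle counting with $z$ deletions in the range (1), up to constant factors.*

For example, take constant $\Delta$ and $\varepsilon$, and $\tau=\Theta(m)$. Under either assumption the complexity is $\tilde\Theta(\min\{1+z/m,\ m^{1/3}\})$. The bound of [SGBD] is $O(1+z+z^2/m)$.

With neither assumption, our wedge-sampling algorithm pays an additional term quadratic in $\Delta z/\tau$. We do not determine the complexity of that case for $\sqrt{\varepsilon m\tau/\Delta}<z<z^\star$.

**Linear sketches.** For connected pattern graphs with more than one edge, [KKP18] obtains the optimal dependence on $\varepsilon$ except when the pattern is an odd cycle. Theorem 2.6 supplies this case. It needs no counterpart of the restriction $\tau\le\varepsilon^4m^{3/2}$.

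**Techniques: unlinking a triangle.** We start from the signed-triangle instance of [KKP18] and add random decoy edges that are later deleted. Masking an input with random updates also underlies reductions from streaming to sketching [LNW14, HLY19]. Here we need to know exactly how much masking suffices.

Our main tool, Lemma 2.4, replaces one triangle by three independent edges, although the players speak in sequence. Its error is the probability that the messages single out an edge of that triangle. The decoys make this probability small. The remaining contribution is bounded by the Loomis–Whitney inequality, which plays the role of the weights lemma in [KKP18].

To obtain $\varepsilon^2$ rather than $\varepsilon$, we bound the second moment of the best estimate of the triangle count. This takes two nested applications of the lemma. The algorithms adapt sampling schemes from [KP17, KP20, JK21].

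## 2 Lower Bound for Triangle Counting with Bounded Deletions

**Theorem 2.1.** *Assume (1). Every randomized one-pass algorithm for $(1\pm\varepsilon)$-approximate triangle counting with at most $z$ deletions uses $\Omega(\Psi)$ bits. This holds even if $M$ has maximum degree at most $\Delta$, deletions are timestamped, and random bits and query-time computation are free.*

### 2.1 The Signed Triangle Game

**Setup.** Fix integers $U\ge1$ and $T,N,L$ with $2T\le N\le L$. An *entry* $(a,a',x)\in[U]^2\times\{\pm1\}$ consists of two *names* and a *sign*. Player $i\in\{1,2,3\}$ holds a list $X_i$ of $L$ entries. Slots $1,\dots,N$ are *live*, and the others are *decoys*. Let $x_{ij}$ be the sign in slot $j$ of $X_i$, and put $r_j=x_{1j}x_{2j}x_{3j}$.

For $J\subseteq[T]$, define a distribution $Q_J$ as follows. Each slot $j\in J$ is *linked*: we draw fresh uniform names $a_1,a_2,a_3$ and give list $i$ the pair $(a_i,a_{i+1})$, with indices modulo 3. All other names, and all signs, are independent and uniform. We write $\mathbb E_J$ for expectation under $Q_J$. Each list by itself is uniform under every $Q_J$.

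The distribution $P_t$ is the same as $Q_{[T]}$, except that the sign triple in each slot $j\le T$ has probability $(1+tr_j)/8$. In particular $P_0=Q_{[T]}$.

**Protocols.** An *$s$-bit protocol*, with $s\ge1$, consists of messages
$$S_1=f_1(X_1),\qquad S_2=f_2(S_1,X_2),\qquad S_3=f_3(S_1,S_2,X_3).$$
Each $f_i$ takes at most $2^s$ values and is invariant under permutations of the $L$ slots of $X_i$. Thus the players do not know which entries are linked or live.

Let $W_i$ consist of all names in $X_i$ and the signs of its decoys, slot by slot. Put $W=(W_1,W_2,W_3)$. A referee sees $\Gamma=(W,S_1,S_2,S_3)$. The quantity we will bound is
$$Y=\mathbb E_{[T]}\Big[\sum_{j\le T}r_j\ \Big|\ \Gamma\Big].$$

A *restriction* of a protocol fixes the entries of some $f\ge0$ of the first $T$ slots in all three lists. It is an $s$-bit protocol with parameters $(T-f,N-f,L-f)$. These satisfy $2(T-f)\le N-f$, $N-f\ge N/2$ and $L-f\ge L/2$.

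**Lemma 2.2 (Interpolation).** *Suppose that every restriction of a protocol has $\mathbb E Y^2\le B$. Then for $0\le t\le1/2$ and every test $\varphi(\Gamma)\in\{0,1\}$,*
$$|\mathbb E_{P_t}\varphi-\mathbb E_{P_0}\varphi|\le2t\sqrt B.$$

*Proof.* Generate $P_t$ by declaring each slot $j\le T$ *forced* with probability $t$, and *free* otherwise. A free slot receives uniform signs. A forced slot receives uniform signs conditioned on $r_j=1$. The forced law has density $1+r_j$ with respect to the free law. Differentiating, as in the Margulis–Russo formula, gives
$$\frac{d}{dt}\mathbb E_{P_t}\varphi=\sum_{j\le T}\big(\mathbb E[\varphi\mid j\text{ forced}]-\mathbb E[\varphi\mid j\text{ free}]\big)=\frac1{1-t}\,\mathbb E\Big[\varphi\sum_{j\text{ free}}r_j\Big].$$
Condition on the set of forced slots and their entries. What remains is a restriction under its own distribution $P_0$, and $\varphi$ is a function of its referee's view. The conditional expectation is therefore $\mathbb E[\varphi Y]$ for that restriction, which is at most $\sqrt B$ in absolute value. Integrate over $[0,t]$. □

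We also use the standard level-1 inequality (see [O'D14]) in the following form.

**Lemma 2.3 (One message).** *Let $x$ be uniform in $\{\pm1\}^N$, let $S=f(x)$ take at most $2^s$ values, and put $b=\mathbb E[x\mid S]$ and $F=\mathbb E[bb^\top]$. Then*
$$0\preceq F\preceq I,\qquad \operatorname{tr}F\le2s,\qquad \mathbb E\big[\|b\|^2\,\mathbf 1\{\|b\|^2>30s\}\big]\le2\cdot10^{-5}.$$

*Proof.* Jensen's inequality gives $\mathbb E\langle v,b\rangle^2\le\mathbb E\langle v,x\rangle^2=\|v\|^2$ for every $v$. This is the first claim.

Consider a message $\sigma$ of probability $p$ with conditional mean $b$. Then
$$e^{\|b\|^2}\le\mathbb E[e^{\langle b,x\rangle}\mid S=\sigma]\le e^{\|b\|^2/2}/p.$$
So $p\,e^{\|b\|^2/2}\le1$, and summing over messages gives $\mathbb E e^{\|b\|^2/2}\le2^s$. The trace bound follows by Jensen's inequality. Since $ye^{-y/2}$ decreases for $y\ge2$, the last expectation in the lemma is at most $30s\,e^{-15s}2^s\le60e^{-15}$. □

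### 2.2 Unlinking a Slot

**Notation.** Let $Z_K$ consist of $S_1,S_2$ and the names in the slots of $K$. Under $Q_K$, the three lists are independent given $Z_K$. List $i$ is then uniform among the lists that have the given names in $K$ and, for $i\le2$, produce the given message. This law is invariant under permutations of the slots outside $K$.

Call a function of $(X_i,S_1,S_2)$ *$i$-local*. For an $i$-local function $u$, write
$$\langle u\rangle_K=\mathbb E_K[u\mid Z_K].$$
By the description above, $\langle u\rangle_K$ is again $i$-local. The tower property for the uniform measure on the lists consistent with the messages gives
$$\big\langle\langle u\rangle_K\big\rangle_{K'}=\langle u\rangle_{K'}\qquad\text{for }K'\subseteq K. \tag{2}$$

We use one further inequality. For independent uniform $a_1,\dots,a_\ell$, with $\ell\ge3$ and $a_{\ell+1}=a_1$,
$$\mathbb E\prod_{i=1}^{\ell}\phi_i(a_i,a_{i+1})\le\prod_{i=1}^{\ell}\big(\mathbb E\phi_i^2\big)^{1/2}. \tag{3}$$
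It says that the trace of a product of matrices is at most the product of their Frobenius norms. The case $\ell=3$ is the Loomis–Whitney inequality [LW49].

**Lemma 2.4 (Unlinking).** *Let $j\in J\subseteq[T]$ and $K=J\setminus\{j\}$. There is an event $\mathcal E_{J,j}$ with $Q_J(\neg\mathcal E_{J,j})\le54s/L$ such that, for all nonnegative $i$-local functions $u_i$,*
$$\mathbb E_J\big[\mathbf 1_{\mathcal E_{J,j}}\,u_1u_2u_3\big]\le2\,\mathbb E_K\prod_{i=1}^3\langle u_i^2\rangle_K^{1/2}.$$

*Proof.* Let $e_i$ be the pair of names in slot $j$ of list $i$. Under $Q_K$, let $g_i$ be the conditional density of $e_i$ given $Z_K$, relative to the uniform distribution on $[U]^2$. Note that $g_3\equiv1$. Define
$$\mathcal E_{J,j}=\{g_1(e_1)\le2\text{ and }g_2(e_2)\le2\}.$$

*The product bound.* Put $\bar u_i(e)=\mathbb E_K[u_i\mid Z_K,e_i=e]$. The distribution $Q_J$ is $Q_K$ conditioned on $e_1,e_2,e_3$ forming a triangle. That event has probability $U^{-3}$. Conditional independence therefore gives
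$$\mathbb E_J[u_1u_2u_3]=\mathbb E_K\,\mathbb E_{a_1,a_2,a_3}\prod_{i=1}^3(g_i\bar u_i)(a_i,a_{i+1}). \tag{4}$$
Apply (4) to the $i$-local functions $u_i\mathbf 1\{g_i(e_i)\le2\}$, and then apply (3). For $i=1,2$ and uniform $e$,
$$\mathbb E_e\big[\mathbf 1\{g_i\le2\}\,g_i^2\bar u_i^2\big]\le2\,\mathbb E_e[g_i\bar u_i^2]\le2\langle u_i^2\rangle_K.$$
For $i=3$ the same holds without the factor 2. This proves the product bound.

*The probability bound.* Work first under $Q_K$, with information measured in nats. List $i$ has at least $L/2$ slots outside $K$. Their name pairs are independent of each other and of the linked names. By symmetry, all these pairs have the same mutual information with $Z_K$. The sum of these mutual informations is at most $H(S_1,S_2)\le2s\ln2$. Hence
$$\mathbb E_K\mathbb E_e[g_i\ln g_i]=I(e_i;Z_K)\le3s/L.$$
The function $g\ln g-g+1$ is nonnegative, and it is at least $g/6$ for $g\ge2$. Since $\mathbb E_eg_i=1$, we obtain
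$$Q_K(g_i(e_i)>2)=\mathbb E_K\mathbb E_e[g_i\mathbf 1\{g_i>2\}]\le18s/L.$$

The event $g_1(e_1)>2$ depends only on $X_1$, so it has the same probability under $Q_J$. Finally, (4) gives
$$Q_J\big(g_1(e_1)\le2,\ g_2(e_2)>2\big)\le2\,Q_K(g_2(e_2)>2)\le36s/L.$$
Adding the two bounds completes the proof. □

### 2.3 The Second Moment

**Lemma 2.5.** *Put $\delta=s/L+(s/N)^{3/2}$. Every $s$-bit protocol satisfies*
$$\mathbb E Y^2\le10^{-4}+O\Big(T\delta\Big(1+\frac{Ts}{N^{3/2}}\Big)\Big).$$

*Proof.* Expectations without a subscript are under $Q_{[T]}$.

*A quadratic form.* Given $W$, the three vectors of live signs are independent and uniform. Fixing the messages imposes a separate condition on each vector, so they remain independent given $\Gamma$. Let $b_i\in[-1,1]^N$ be their conditional means. The vector $b_i$ depends only on $W_i,S_1,\dots,S_i$, and
$$Y=\sum_{j\le T}b_{1j}b_{2j}b_{3j}.$$
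Let $F=\mathbb E[b_3b_3^\top\mid W,S_1,S_2]$. This matrix is 3-local. By Lemma 2.3, $0\preceq F\preceq I$ and $\operatorname{tr}F\le2s$. Define $w_j=b_{1j}b_{2j}$ for $j\le T$ and $w_j=0$ otherwise. Then
$$\mathbb E Y^2=\mathbb E[w^\top Fw].$$
From now on we regard $b_1,b_2,F$ as fixed functions of the lists, so that they are defined under every $Q_K$.

*Removing exceptional slots.* For $i=1,2$ put $\tilde b_i=b_i\mathbf 1\{\|b_i\|^2\le30s\}$. Write $w=w'+w''$, where
$$w'_j=\mathbf 1_{\mathcal E_{[T],j}}\,\tilde b_{1j}\tilde b_{2j}\quad(j\le T)$$
and $w'_j=0$ otherwise. If $b_i$ is truncated, then $\|w''\|\le\|b_i\|$. If neither vector is truncated, then $\|w''\|^2$ is at most the number of $j$ for which $\mathcal E_{[T],j}$ fails. Lemmas 2.3 and 2.4 therefore give $\mathbb E\|w''\|^2\le4\cdot10^{-5}+54Ts/L$. Since $0\preceq F\preceq I$,
$$\mathbb E Y^2\le2\,\mathbb E[w'^\top Fw']+108\,Ts/L+10^{-4}. \tag{5}$$

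*Consequences of symmetry.* Put $\theta_{1j}=\tilde b_{1j}^2$, $\theta_{2j}=\tilde b_{2j}^2$ and $\theta_{3j}=F_{jj}$. Each $\theta_{ij}$ is $i$-local and lies in $[0,1]$. Pointwise, we have
$$\sum_{j\le N}\theta_{ij}\le30s,\qquad\sum_{j\le N}F_{jk}^2=(F^2)_{kk}\le\theta_{3k}.$$
Permuting the live slots of a list leaves the messages unchanged. It permutes the coordinates of $\tilde b_i$, or the rows and columns of $F$, in the same way. At least $N/2$ live slots lie outside any $K\subseteq[T]$.

Put $\rho=60s/N$. Averaging over these slots gives, for live $j\notin K$ and for $k\in K$,
$$\langle\theta_{ij}\rangle_K\le\rho,\qquad\langle\theta_{ij}\theta_{ik}\rangle_K\le\rho\,\langle\theta_{ik}\rangle_K,\qquad\langle F_{jk}^2\rangle_K\le\frac2N\langle\theta_{3k}\rangle_K. \tag{6}$$

Let $\eta=54s/L+2\rho^{3/2}=O(\delta)$. Suppose that $k\in K$, and that $u_i\in[0,1]$ are $i$-local with $\langle u_i^2\rangle_{K\setminus\{k\}}\le\rho$. Then Lemma 2.4 gives
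$$\mathbb E_K[u_1u_2u_3]\le\eta. \tag{7}$$

*Diagonal terms.* We have $(w'_k)^2F_{kk}\le\prod_i\theta_{ik}^{1/2}$. By (6) and (7) with $K=[T]$, its expectation is at most $\eta$.

*Off-diagonal terms.* Let $j\ne k$ be in $[T]$, and put $K=[T]\setminus\{j\}$. Apply Lemma 2.4 to slot $j$, with
$$u_1=|\tilde b_{1j}\tilde b_{1k}|,\qquad u_2=|\tilde b_{2j}\tilde b_{2k}|,\qquad u_3=|F_{jk}|.$$
Together with (6), this gives
$$\mathbb E|w'_jw'_kF_{jk}|\le2\rho\sqrt{2/N}\ \,\mathbb E_K\prod_{i=1}^3\langle\theta_{ik}\rangle_K^{1/2}.$$
Now unlink slot $k$. The functions $\langle\theta_{ik}\rangle_K^{1/2}$ are $i$-local and lie in $[0,1]$. By (2) and (6),
$$\big\langle\langle\theta_{ik}\rangle_K\big\rangle_{K\setminus\{k\}}=\langle\theta_{ik}\rangle_{K\setminus\{k\}}\le\rho.$$
So (7) applies, and $\mathbb E|w'_jw'_kF_{jk}|\le3\rho\eta/\sqrt N$.

Summing all terms gives $\mathbb E[w'^\top Fw']\le T\eta\,(1+180\,Ts/N^{3/2})$. Substitute this into (5). □

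### 2.4 Proof of Theorem 2.1

**Parameters.** Set
$$d=\lfloor\Delta/2\rfloor,\quad T=\lceil2\tau/d^3\rceil,\quad N=\lfloor m/(6d^2)\rfloor,\quad L=N+\lfloor z/(6d^2)\rfloor,\quad U=1000L^2.$$
From (1) and $\Delta\le3d$ we get $T\le3\tau/d^3\le m/(24d^2)$. Hence $N\ge m/(12d^2)\ge2T$. We also have $\varepsilon^2T\ge16\cdot216$.

**Graph construction.** The vertex set is $\{1,2,3\}\times[U]\times\{\pm1\}\times[d]$. Its size is at most $500(m+z)^2$. An entry $(a,a',x)$ of list $i$ contributes the $2d^2$ edges
$$\{(i,a,\sigma,y),\ (i+1,a',\sigma x,y')\},\qquad\sigma\in\{\pm1\},\quad y,y'\in[d].$$
This is a two-fold lift followed by a vertex blow-up; the latter is also used in [CJ14]. Let $M$ contain the edges of all entries, and let $D$ contain the edges of the decoys.

At most $2L$ names are drawn in each of the three parts. With probability at least $1-6L^2/U=0.994$, no two draws in the same part coincide. In that case $M$ is simple and has maximum degree at most $2d\le\Delta$. Moreover $|D|\le z$ and $|M\setminus D|\le m$.

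Only linked slots then create triangles. A linked slot creates $2d^3$ of them if $r_j=1$, and none otherwise. Thus $\tau(G)=2d^3R$, where $R=|\{j\le T:r_j=1\}|$.

Under $P_t$, Chebyshev's inequality gives $|R-(1+t)T/2|\le\varepsilon T/4$, except with probability $4/(\varepsilon^2T)<0.002$. So with probability at least $0.99$ the instance is valid and
$$\left|\frac{\tau(G)}{d^3T}-(1+t)\right|\le\frac\varepsilon2. \tag{8}$$
In particular $\tau(G)\ge d^3T/2\ge\tau$.

**Protocol.** Consider an algorithm with $s$ bits of memory. The players run it in turn, and $S_i$ is its state after player $i$. Each player sorts its entries by their names and emits the edges of each entry in the order of $(\sigma,y,y')$. If a list repeats a name pair, or the run is undefined or exceeds $s$ bits, the player sends a fixed message. For each setting of the random bits, this is an $s$-bit protocol.

The referee determines $D$ and its timestamps from $W$. It runs the query from state $S_3$ and accepts if the output exceeds $(1+2\varepsilon)d^3T$.

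Take $t=4\varepsilon\le1/2$. For $\varepsilon\le1/8$,
$$(1+\varepsilon)(1+\varepsilon/2)<1+2\varepsilon<(1-\varepsilon)(1+7\varepsilon/2).$$
By (8), the acceptance probabilities under $P_t$ and $P_0$ differ by at least $1/3-0.02>0.3$. Fix the random bits so that this gap is preserved.

**Conclusion.** Lemma 2.5 applies to every restriction, with a change only in the hidden constant. Lemma 2.2 then yields
$$T\delta\,(1+Ts/N^{3/2})=\Omega(1/\varepsilon^2).$$
Hence either $s>N^{3/2}/T$ or $\delta=\Omega(1/(\varepsilon^2T))$. It follows that
$$s=\Omega\left(\min\left\{\frac{L}{\varepsilon^2T},\ \frac{N}{(\varepsilon^2T)^{2/3}},\ \frac{N^{3/2}}T\right\}\right).$$
We have $T=\Theta(\tau/\Delta^3)$, $N=\Theta(m/\Delta^2)$ and $L=\Theta((m+z)/\Delta^2)$. Up to constants, the first two terms are those of $\Psi$. The third is $\Theta(m^{3/2}/\tau)$, and $m^{3/2}/\tau\ge m/(\varepsilon^2\tau)^{2/3}$ because $\tau\le\varepsilon^4m^{3/2}$. □

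### 2.5 Lower Bound for Sketching Cycles

**Theorem 2.6.** *Fix $\ell\ge3$. Let $\varepsilon\le1/8$, let $\tau$ be an integer with $1000/\varepsilon^2\le\tau\le m/(8\ell)$, and let $n\ge500m^2$. Consider a randomized linear sketch that occupies $s$ bits on graphs with at most $m$ edges and maximum degree 2. Suppose that, whenever such a graph has at least $\tau$ cycles of length $\ell$, the sketch $(1\pm\varepsilon)$-approximates their number with probability $2/3$. Then $s=\Omega_\ell(m/(\varepsilon^2\tau)^{2/\ell})$.*

*Proof.* Use the game with $\ell$ players and
$$T=2\tau,\qquad L=N=\lfloor m/(2\ell)\rfloor,\qquad U=1000\ell N^2.$$
A linked slot now carries an $\ell$-cycle of names. Under $P_t$ its signs have probability $(1+tr_j)/2^\ell$, where $r_j$ is their product. Lemma 2.2 and its proof are unchanged.

Use the construction of Section 2.4 with $\ell$ parts and $d=1$. A linked slot gives two $\ell$-cycles if $r_j=1$, and one $2\ell$-cycle otherwise. As before, with probability at least $0.99$ the instance is valid and its cycle count satisfies (8). Each player sends the sketch of its own edges, or a fixed message if its list repeats a name in one part. The referee adds the sketches. It therefore distinguishes $P_{4\varepsilon}$ from $P_0$ with gap $0.3$.

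Each message now depends only on its own list. Put $F^{(i)}=\mathbb E[b_ib_i^\top\mid W_i]$. The vectors $b_i$ are independent given $W$, so
$$\mathbb E Y^2=\sum_{j,k\le T}\mathbb E\prod_{i=1}^\ell F^{(i)}_{jk}\le\sum_{j,k\le T}\ \prod_{i=1}^\ell\big(\mathbb E(F^{(i)}_{jk})^2\big)^{1/2}.$$
For the inequality, condition on the $\ell$ vectors of linked names, which makes the $W_i$ independent. Then apply (3) over $[U]^T$, followed by Jensen's inequality.

By Lemma 2.3, the squares of the entries of $F^{(i)}$ sum to at most $\operatorname{tr}F^{(i)}\le2s$. Each list is uniform. By symmetry, a diagonal entry has second moment at most $2s/N$, and an off-diagonal entry has second moment at most $2s/(N(N-1))$. Since $T\le N-1$, we get $\mathbb E Y^2\le2T(2s/N)^{\ell/2}$.

The same calculation bounds every restriction by $B=2T(4s/N)^{\ell/2}$. Lemma 2.2 gives $0.3\le8\varepsilon\sqrt B$, which proves the theorem. □

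The bound is tight up to the word size. Cycles in these graphs are vertex-disjoint, so it suffices to sample vertices at rate $\Theta((\varepsilon^2\tau)^{-1/\ell})$ and recover the induced subgraph, as in [KKP18].

## 3 Algorithms for Triangle Counting with Bounded Deletions

**Theorem 3.1.** *Let $\varepsilon\le1/2$. Triangle counting with at most $z$ deletions can be solved in one pass with the following memory.*

*(a) If deletions are timestamped, or if $\tau(D)=O(\Delta(m+z))$, then $O(\Delta(m+z)/(\varepsilon^2\tau))$ words suffice.*

*(b) With neither assumption, the number of words is*
$$O\left(\frac{\Delta\,(m+z\log(1/\varepsilon))}{\varepsilon^2\tau}+\frac{\Delta^2z^2}{\varepsilon^3\tau^2}\right).$$

**Notation.** We use standard *sparse recovery*: a linear sketch of $O(R)$ words determines any $0/1$ vector of length $\operatorname{poly}(n)$ with at most $R$ ones. Power sums over a sufficiently large prime field give such a sketch. We may assume $\varepsilon\ge1/\operatorname{poly}(n)$, since otherwise the stated bounds allow us to recover all of $G$.

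Below, $C$ is a large constant. We ignore the rounding of sampling probabilities, which affects only constants. Each data structure is allotted $C$ times our bound on its expected size. By Markov's inequality, overflow adds $O(1/C)$ to the failure probability.

### 3.1 Vertex Sampling

We first record the known vertex-sampling bound [KP17, KKP18], with its dependence on $\varepsilon$.

**Lemma 3.2.** *For any number of deletions, $O(m/(\varepsilon^2\tau)^{2/3}+\Delta m/(\varepsilon^2\tau))$ words suffice.*

*Proof.* Let $p=\min\{1/\Delta,\ (C/(\varepsilon^2\tau))^{1/3}\}$. Take $R=\lceil C/(\varepsilon^2\tau p^3)\rceil$ vertex samples of rate $p$, using one 6-wise independent hash function on pairs (sample, vertex). Recover their induced subgraphs in $G$ by sparse recovery. The expected total size is at most $Rp^2m=O(m/(\varepsilon^2\tau p))$.

The triangle count in one sample has mean $p^3\tau(G)$. Its variance is at most
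$$\tau(G)\big(p^3+3\Delta p^4+\tfrac32\Delta^2p^5\big)\le6p^3\tau(G).$$
The counts are uncorrelated, so their average has relative variance at most $6\varepsilon^2/C$. Apply Chebyshev's inequality. □

### 3.2 Wedge Sampling

We adapt the sampler of [JK21]. Put $p=C\Delta^2/(\varepsilon^2\tau)$ and $q=1/\Delta$. If $p>1$, Lemma 3.2 already proves Theorem 3.1, so assume $p\le1$.

**Algorithm.** Select vertices pairwise independently with probability $p$.

- When $\{u,w\}$ is inserted, create a *record* $(v,\{u,w\})$ for every $v$ whose arcs $(v,u)$ and $(v,w)$ are both stored. Then, for each selected endpoint of the new edge, store the arc leaving that endpoint independently with probability $q$, along with its arrival time.
- When $\{u,w\}$ is deleted, mark its stored arcs and remove all records of the form $(v,\{u,w\})$. Marked arcs remain stored.

**Query.** Let $X$ count the remaining records whose two arcs are unmarked. Return $X/(pq^2)$.

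**Proof of Theorem 3.1.**

*Approximation guarantee.* The *apex* of a triangle is the common vertex of its first two edges. A triangle of $G$ is counted exactly when its apex is selected and both arcs from the apex are stored. This has probability $pq^2$.

Triangles with different apexes are counted independently in pairs. A given triangle shares an arc with at most $2\Delta$ others, and its apex with at most $\Delta^2/2$ others. Hence
$$\operatorname{Var}X\le\tau(G)\big(pq^2+2\Delta pq^3+\tfrac12\Delta^2pq^4\big)\le4pq^2\tau(G).$$
The estimate is therefore within $\varepsilon\tau(G)/2$ of $\tau(G)$ with probability at least $1-16/C$.

*Memory in (a).* The expected number of arcs is at most $2pq(m+z)$. At most $2\Delta(m+z)$ triangles of $M$ contain a surviving edge, because each is determined by an edge of $M$ and an adjacent surviving edge. These triangles create at most $2pq(m+z)$ records in expectation. The other triangles create $pq^2\tau(D)$ records in expectation. Since $pq=C\Delta/(\varepsilon^2\tau)$, storing the records explicitly proves (a) when $\tau(D)=O(\Delta(m+z))$.

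With timestamps, keep the records in a sparse-recovery sketch instead. Suppose an edge $\{u,w\}$ inserted at time $t$ is deleted. Its records correspond exactly to the vertices $v$ whose arcs to $u$ and $w$ were stored before time $t$, so we can subtract them. Every record left at the end contains a surviving edge. Capacity $O(pq(m+z))$ therefore suffices.

*Memory in (b).* Following the idea in [KP20] of discarding vertices with many updates, keep only the first $\kappa$ sampled arcs at each vertex, where
$$B=\frac{C\Delta z}{\varepsilon\tau},\qquad\kappa=2+\lceil6(1+B)+\log_2(C/\varepsilon)\rceil.$$
Store the records explicitly. Each arc now lies in at most $\kappa$ records, and deleted edges contribute at most $2pqz$ arcs in expectation. So the triangles of $D$ create at most $2\kappa pqz$ records in expectation. This gives the stated memory bound.

*Error in (b).* We may assume $z\ge1$. Call a vertex *heavy* if more than $\Delta B$ deleted edges meet it. There are at most $2z/(\Delta B)$ heavy vertices. They lie in at most $\Delta z/B=\varepsilon\tau/C$ triangles of $G$.

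Consider any other triangle, and condition on its being counted by the uncapped algorithm. The number of further arcs sampled at its apex is binomial with mean at most $1+B$. By a Chernoff bound, it exceeds $\kappa-2$ with probability at most $\varepsilon/C$.

The cap thus lowers the estimate by at most $2\varepsilon\tau(G)/C$ in expectation. By Markov's inequality, it lowers it by at most $\varepsilon\tau(G)/2$ with probability at least $1-4/C$. □

**Corollary 3.3.** *Assume (1). Then $\Omega(\Psi)$ bits are necessary and $O(\Psi\log n)$ bits suffice in each of the following cases:*

*(i) deletions are timestamped;*

*(ii) $\tau(D)=O(\Delta(m+z))$, for instance when $D$ has maximum degree $O(\Delta)$;*

*(iii) $z\le\sqrt{\varepsilon m\tau/\Delta}$;*

*(iv) $z\ge z^\star$.*

*Proof.* The lower bound is Theorem 2.1. Under (1), Lemma 3.2 uses $O(m/(\varepsilon^2\tau)^{2/3})$ words, which proves (iv). Taking the better of this and Theorem 3.1(a) proves (i) and (ii).

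In case (iii), the quadratic term in Theorem 3.1(b) is at most $\Delta m/(\varepsilon^2\tau)$. Also $z\le\sqrt\varepsilon\,m$, so $z\log(1/\varepsilon)=O(m)$. □
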